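# PPCP: Shorter Proofs

Claude

*Autonomous unpublished manuscript*

## 1 Notations and Assumptions

This section fixes the class of problems solved by PPCP, the planner of Likhachev and Stentz [2, 3]. The appendix gives a short, self-contained proof of their main result, Theorems 8 and 9 of [1]: PPCP terminates, its policy costs at most $w(X_{\rm start})\le w^u(X_{\rm start})$, and this policy is optimal if some optimal policy never uses a hidden variable twice. As printed, the termination claim omits a hypothesis that its proof uses, and it is false without one. Theorem 1 proves termination under that hypothesis, or alternatively under a fair choice of pivots.

**States.** There are finitely many states $X=[S(X);H(X);\underline H(X)]$. The part $S(X)$ is observed. The other two parts record, for each hidden variable, its value or the symbol $u$ (unknown). The hidden variables may be divided between $H$ and $\underline H$ in any way. All are unknown at $X_{\rm start}$. A *goal* is a state with $S(X)=S_{\rm goal}$, and execution stops there.

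**Actions.** The finite set of actions available at $X$ depends only on $S(X)$. Each pair $(S(X),a)$ is controlled by at most one hidden variable. The pair and the value of that variable determine the next observed part and a positive real cost. Executing $a$ reveals that variable and no other. The variables are independent, and each of their values has positive probability. An outcome $Y\in succ(X,a)$ has probability $P(X,a,Y)$ and cost $c(X,a,Y)$. An execution that never reaches a goal costs $\infty$. The least expected cost from $X$ is $w^*(X)$.

**Clear preferences.** Each variable has a preferred value $b$. If the variable controlling $a$ is unknown at $X$, let $Xa$ be the outcome that reveals $b$. Otherwise let $Xa$ be the only outcome. Call $X\to Xa$ a *preferred move*, and put $c(X,a)=c(X,a,Xa)$. The assumption is

$$c(X,a)+w^*(Xa)\le c(X,a,Y)+w^*(Y)\qquad\text{for all }Y\in succ(X,a).\tag{1}$$

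**Forgetting.** The state $X^u$ is $X$ with every $b$ in $\underline H$ replaced by $u$. An action *recalls* at $X$ if its variable belongs to $\underline H$ and equals $b$ at $X$. The *depth* of $X$ is the number of variables known to differ from $b$. Three facts follow directly from the definitions.

- **(F1)** $(X^ua)^u=(Xa)^u$ and $c(X^u,a)=c(X,a)$.
- **(F2)** $X$, $X^u$ and $Xa$ have the same depth. Every outcome other than $Xa$ is one deeper.
- **(F3)** If $a$ recalls at $X$, its only outcome is $Xa$. Otherwise its outcomes at $X$ and at $X^u$ correspond, with equal probabilities and costs: $Xa$ corresponds to $X^ua$, and each $Y\ne Xa$ to $Y^u$.

**Earlier work.** The only detailed proof known to me is [1], which has ten lemmas, nine theorems and three corollaries. From it I take the function $G_w$ (there $g^*$), the invariants $w\le G_w$ and $w\le w^u$, the telescoping cost bound, and the use of (1) to remove a maximum. These are all proved again below. The monotonicity of keys in Lemma 2 is the usual argument for Dijkstra's algorithm and A\*, in the generality of Knuth [4] and of Felzenszwalb and McAllester [5]. Ordering states by the information they hold is standard; see Polychronopoulos and Tsitsiklis [6]. The outer loop resembles the Find-and-Revise scheme of Bonet and Geffner [7].

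The simplification has three sources. One comparison lemma replaces the optimistic path costs, the greedy paths and the separate inductions along them. Termination follows by examining one deepest pivot, without counting policies or proving them acyclic. Optimality reduces to checking a one-step inequality.

## A Appendix: The Proofs

All functions take values in $[0,\infty]$, and $\min\emptyset=\infty$. Define

$$Q_w(X,a,t)=\sum_{Y\in succ(X^u,a)}P(X^u,a,Y)\,\max\bigl(c(X^u,a,Y)+w(Y),\;c(X,a)+t\bigr).$$

This is equation (1) of [1], evaluated at $X^u$. (The pseudocode of [1] prints the cost of $Y$ in both arguments of the maximum, but its lemmas analyze the formula above.) The quantity $Q_w(X,a,t)$ is nondecreasing in $w$ and in $t$, and

$$Q_w(X,a,t)\ge c(X,a)+t.\tag{2}$$

Let $T_wf$ be $0$ at goals, and elsewhere let

$$T_wf(X)=\min_a Q_w(X,a,f(Xa)).$$

Call $f$ *invariant* if $f(X)=f(X^u)$ for all $X$. By (F1), $T_w$ preserves invariance. A monotone self-map of a complete lattice has a fixed point [8]. Applied to the lattice of invariant functions, this gives invariant solutions of

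$$G_w=T_wG_w\qquad\text{and}\qquad w^u=T_{w^u}w^u .$$

The second equation is the definition of $w^u$ in [1]. Finally, let $w^b(X)$ be the least cost of reaching a goal from $X$ by preferred moves. By (2),

$$w^b\le T_ww^b\qquad\text{for every }w.\tag{3}$$

Figure 1 uses the following terms.

- The *search states* are the states $Z$ with $\underline H(Z)=\underline H(X_{\rm pivot}^u)$.
- The *seeds* are the goals among them whose $H$ arises from $H(X_{\rm pivot})$ by changing zero or more entries from $u$ to $b$.
- The heuristic is consistent: $h(X^u_{\rm pivot})=0$, and $h((Za)^u)\le h(Z)+c(Z,a)$ for all search states $Z$ and actions $a$.
- The *key* of $Z$ is $g(Z)+h(Z)$.

```
procedure ComputePath(X_pivot)
 1  g(Z) = ∞ and act(Z) = null for every search state Z
 2  g(Z) = 0 for every seed Z;  OPEN = the set of seeds
 3  while g(X_pivot^u) > m, where m is the least key in OPEN
 4      remove a state Z of key m from OPEN        ("expand Z")
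 5      for each search state Z' and action a with (Z'a)^u = Z
 6          q = Q_w(Z', a, g(Z))
 7          if q < g(Z'):  g(Z') = q;  act(Z') = a;  put Z' in OPEN
```

Figure 1: ComputePath function. The variable $v(Z)$ of [1], a copy of $g(Z)$ made on line 4, is omitted.

In Figure 2 the initial values satisfy $0\le w_0\le w^b$. A state is *on the policy* if it can be reached from $X_{\rm start}$ by the actions $besta$. A non-goal state $X$ on the policy is *eligible* if

$$w(X)<\sum_{Y\in succ(X,a)}P(X,a,Y)\bigl(c(X,a,Y)+w(Y)\bigr),\qquad a=besta(X).\tag{4}$$

The right side is read as $\infty$ when $besta(X)=\mathbf{null}$.

```
procedure UpdateMDP(X_pivot)
 8  X = X_pivot
 9  while X is not a goal
10      w(X) = w(X^u) = g(X^u);  besta(X) = act(X^u)     ("visit X")
11      if besta(X) = null:  break
12      X = Xa, where a = besta(X)

procedure Main()
13  w = w_0;  besta = null everywhere;  X_pivot = X_start
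14  repeat
15      ComputePath(X_pivot);  UpdateMDP(X_pivot)
16      if no state is eligible:  stop
17      X_pivot = an eligible state
```

Figure 2: Main function

### A.1 ComputePath Function

Throughout this section $w$ is a fixed function, the one read by the search. A set of states is *closed* if it contains $Xa$ for each of its non-goal states $X$ and each action $a$.

#### A.1.1 Comparison

**Lemma 1** *If $f\le T_wf$ and $T_wF\le F$ on a closed set $R$, then $f\le F$ on $R$. In particular, if $f=T_wf$ on $R$, then $f=G_w$ on $R$.*

**Proof:** Suppose not. Among the $X\in R$ with $f(X)>F(X)$, take one with the least $F(X)$. Then $F(X)$ is finite, and $X$ is not a goal because $f(X)>0$. Let $a$ attain the minimum in $T_wF(X)$. By (2), $F(Xa)<F(X)$, so $f(Xa)\le F(Xa)$ by the choice of $X$. This gives the contradiction

$$f(X)\le Q_w(X,a,f(Xa))\le Q_w(X,a,F(Xa))\le F(X).$$

For the last claim, compare $f$ and $G_w$ in both directions. ■

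#### A.1.2 Correctness

**Lemma 2** *Both calls on line 15 return. A visit to $X$ writes the value $G_w(X)$ at $X$ and at $X^u$. If this value is finite, the visit sets $besta(X)$ to an action $a$ with $G_w(X)=Q_w(X,a,G_w(Xa))$.*

**Proof:** By (2) and consistency, a key assigned on line 7 is at least

$$g(Z)+c(Z',a)+h(Z')\ge g(Z)+h(Z)=m.$$

So $m$ never decreases. Once a state with finite $h$ has key at most $m$, its $g$ and $act$ are final, since changing them would assign a key below $m$. This applies to each state when it is expanded, so no state is expanded twice and the loop ends. It also applies to $X^u_{\rm pivot}$ when the loop ends. UpdateMDP reads only these states, because an $act$ pointer always leads to an expanded state. We may therefore let the loop run on until $m=\infty$ without changing what UpdateMDP does.

Let $R$ be the smallest closed set containing $X_{\rm pivot}$. A preferred move can change a hidden entry only from $u$ to $b$. Together with (F1) and consistency, this shows for each $X\in R$ that $X^u$ is a search state with finite $h$, and is a seed if $X$ is a goal. Let $f(X)$ be the final value of $g(X^u)$. It is $0$ at goals.

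Take a non-goal $X\in R$ and an action $a$. If $f(Xa)<\infty$, then $(Xa)^u$ was expanded exactly once, and line 6 offered $X^u$ the value $Q_w(X,a,f(Xa))$. If $f(Xa)=\infty$, that value is infinite and no offer was made. Line 7 keeps the least offer and its action. Hence $f=T_wf$ on $R$, and $act$ attains the minimum where $f$ is finite and is null where $f$ is infinite. By Lemma 1, $f=G_w$ on $R$. By (2), $f$ strictly decreases along the pointers, so UpdateMDP returns. ■

### A.2 Main Function

Now $w$ varies from one iteration to the next. It remains $0$ at goals.

**Lemma 3** *Between iterations $w\le G_w$ holds, and $w$ never decreases. An iteration whose pivot has depth at most $k$ changes neither $w$ at depths greater than $k$ nor $G_w$ at depth $k$.*

**Proof:** Initially $w_0\le w^b\le G_{w_0}$, by (3) and Lemma 1. Suppose $w\le G$, where $G=G_w$, and let an iteration turn $w$ into $w'$. By Lemma 2 and (F2), it only copies values of $G$ into $w$, all at the depth of the pivot. So $w\le w'\le G$. Then $G=T_wG\le T_{w'}G$, and Lemma 1 gives $w'\le G\le G_{w'}$.

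Let $X$ have depth $k$. Replacing $w$ by $w'$ changes no term of $Q_w(X,a,G(Xa))$. Indeed, for the outcome $Y=X^ua$ we have $w'(Y)\le G(Y)=G(Xa)$, so the maximum is still attained by its second argument. All other outcomes have depth $k+1$, where $w'=w$. Thus $G=T_{w'}G$ on the closed set of states of depth $k$, and $G_{w'}=G$ there by Lemma 1. ■

**Theorem 1** *PPCP terminates under either of the following conditions:*

*(a) $w_0(X)\le w_0(X^u)$ for all $X$, with pivots chosen arbitrarily;*

*(b) $w_0$ is finite, and every state that is eligible infinitely often is chosen as pivot at least once.*

Theorem 3 of [1], on which the termination argument there rests, assumes the inequality in (a) before each search. Here it is needed only initially. It holds, for example, for $w_0=0$, for $w_0=w^b$, and for any $w_0$ that depends only on $S(X)$.

**Proof:** Suppose there are infinitely many iterations. Among the states that are the pivot infinitely often, let $X$ have the greatest depth, $k$. From some time on, no pivot is deeper than $k$. After that time, by Lemma 3, $w$ is fixed at depths greater than $k$, and $G_w$ is a fixed function $G$ at depth $k$. Moreover, a state of depth $k$ visited after that time keeps $w=G$ forever.

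Consider any moment at which $X$ is chosen again after such a visit. Since $X$ is eligible, $w(X)=G(X)$ is finite. The latest visit to $X$ set $a=besta(X)$ and moved on to $Xa$, which was visited too or is a goal. So $w(Xa)=G(Xa)$. By Lemma 2,

$$w(X)=Q_{\bar w}(X,a,w(Xa)),$$

where $\bar w$, the function read by the search preceding that visit, equals $w$ at depth $k+1$. If $a$ recalled at $X$, then (2) would contradict (4). So it does not, and (F3) gives

$$w(X)\ge P(X,a,Xa)\bigl(c(X,a)+w(Xa)\bigr)+\sum_{Y\ne Xa}P(X,a,Y)\bigl(c(X,a,Y)+w(Y^u)\bigr).$$

Comparison with (4) shows that some $Y\in succ(X,a)$ has $w(Y)>w(Y^u)$.

This $Y$ has not been visited at any time so far. Indeed $Y\ne Y^u$, so only a visit to $Y$ can write $w(Y)$. Such a visit gives $w(Y^u)$ the same value, and $w(Y^u)$ never decreases. Hence

$$w_0(Y)=w(Y)>w(Y^u)\ge w_0(Y^u),$$

which contradicts (a).

If $w_0$ is finite, then $Y$ is eligible: it is on the policy, $0<w(Y)<\infty$, and $besta(Y)=\mathbf{null}$. The same $Y$ occurs at infinitely many of the moments considered. It is thus eligible infinitely often but never visited, and so never a pivot. This contradicts (b). ■

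**Example.** The conditions cannot both be dropped. Let $\underline H$ consist of two variables, each uniform on $\{b,n\}$, and let $H$ be empty. There is one action at each of $s_0$ (the start), $s_1$ and $s_2$.

- At $s_0$ the first variable decides: $b$ leads to $s_1$ at cost 1, and $n$ to the goal at cost 4.
- At $s_1$ the second variable decides: $b$ leads to the goal and $n$ to $s_2$, each at cost 1.
- At $s_2$ the action leads to the goal at cost 1.

Assumption (1) holds. Put $w_0(Y)=w^b(Y)=1$ for $Y=[s_2;b,n]$, and $w_0=0$ elsewhere. The first search reads $w(Y^u)=0$, so $X=[s_1;b,u]$ receives $w(X)=1$. The right side of (4) at $X$ is $3/2$. Thus $X$ is eligible, yet an iteration with pivot $X$ changes nothing. The rule that chooses the eligible state nearest the start runs forever.

The remaining theorems apply to every run that terminates, whether or not (a) or (b) holds.

**Theorem 2** *At termination, the expected cost of the policy $besta$ from $X_{\rm start}$ is at most $w(X_{\rm start})$. Moreover, $w\le F$ for every function $F$ with $T_FF\le F$. In particular, $w(X_{\rm start})\le w^u(X_{\rm start})$.*

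**Proof:** For the first claim, assume $w(X_{\rm start})<\infty$. Inequality (4) fails at every non-goal state on the policy. Working forward from $X_{\rm start}$, each such state therefore has a finite value and a non-null action, and its value is at least the expected cost of that action plus the expected next value. Iterating this bound shows that the first $n$ actions have expected total cost at most $w(X_{\rm start})$. Let $n\to\infty$. Costs are bounded away from zero, so a goal is reached with probability one and the claim follows.

Now let $T_FF\le F$. By (3) and Lemma 1 for $T_F$, we have $w_0\le w^b\le F$. Whenever $w\le F$, we have $T_wF\le T_FF\le F$, so $G_w\le F$ by Lemma 1. The next iteration writes only values of $G_w$, and hence preserves $w\le F$. Finally, $F=w^u$ qualifies by definition. ■

**Theorem 3** *Suppose that some optimal policy $\rho^*$ never recalls when run from $X_{\rm start}$. Then the policy $besta$ at termination is optimal.*

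Theorem 9 of [1] assumes that no execution of $\rho^*$ contains two actions controlled by the same hidden variable. That implies the present hypothesis, since a variable becomes known only through an action it controls.

**Proof:** If $w^*(X_{\rm start})=\infty$, every policy is optimal. Otherwise let $R$ be the set of states that $\rho^*$ reaches with positive probability. The policy $\rho^*$ is optimal from each of them, since an improvement there would lower its finite cost from $X_{\rm start}$. Define

$$F(X)=\min\{\,w^*(Z): Z\in R,\ Z^u=X^u\,\}.$$

Then $F$ is invariant, and $F\le w^*$ on $R$, in particular at $X_{\rm start}$. By Theorem 2 it suffices to show that $T_FF\le F$.

This is trivial at goals and wherever $F=\infty$. Both sides are invariant, so it remains to consider a non-goal $X\in R$ with $F(X)=w^*(X)$. The action $a=\rho^*(X)$ does not recall, and its outcomes lie in $R$. Using first (F3) with the invariance of $F$, then $F\le w^*$ on $R$ with (1), and last the optimality of $\rho^*$, we get

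$$\begin{aligned}
T_FF(X)&\le\sum_{Y\in succ(X,a)}P(X,a,Y)\max\bigl(c(X,a,Y)+F(Y),\;c(X,a)+F(Xa)\bigr)\\
&\le\sum_{Y\in succ(X,a)}P(X,a,Y)\bigl(c(X,a,Y)+w^*(Y)\bigr)\\
&=w^*(X)=F(X).
\end{aligned}$$

■
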